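# Quantization Can Increase the Variance of Optimal Transport Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beugnot, Genevay, Greenewald and Solomon estimate the Wasserstein distance by compressing $k^2\log k$ samples to $k$ weighted points with $k$-means++. They observe a much lower variance than that of the $k$-sample plug-in estimator, and leave a proof open. We show that no such guarantee holds for general measures. In every sufficiently large dimension $d$, we construct one pair of measures on the unit ball for which the variance is at least $k^{-C/d}$ for all large $k$, while the plug-in variance is at most $1/k$. The exponent is optimal up to the absolute constant $C$. With exact $k$-means, the worst-case variance is $\Theta(k^{-2/d})$ for every $d\ge2$ and large even $k$. For two shifted isotropic Gaussians, in the limit $d\to\infty$, $k$-means++ loses a factor of at least $k^{1/2-o(1)}$ against the plug-in estimator. Finally, we give a variant, with $O(k\log k)$ points and costlier preprocessing, whose squared estimate obeys a dimension-free variance bound.

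---

Optimal transport (OT) distances between large datasets are often computed from small summaries. The simplest summary is a sample of $k$ points, which gives the plug-in estimator. On a bounded domain, the two parts of its error behave very differently:

- The *bias* can be of order $k^{-1/d}$, so it suffers from the curse of dimensionality.
- The *variance* is $O(k^{-1/2})$ in every dimension, and $O(1/k)$ when the two measures differ.

Beugnot et al. (2021) reduce the bias by drawing many more than $k$ samples and quantizing them. They also report that this lowers the variance, whether or not the data are clusterable. They leave the proof open, pointing to the lack of stability results for optimal quantizers.

The expectation is natural. If the $k$ cells fluctuated independently, each with mass $1/k$ and diameter $k^{-1/d}$, the variance would be of order $k^{-1-2/d}$. We show that the cells can instead be strongly correlated. A single random choice made by $k$-means++ can be passed on to so many later centers that it remains visible in the estimate. In the worst case, quantization therefore extends the curse of dimensionality to the variance.

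**Related work.** Dimension-free fluctuation bounds for the plug-in estimator are standard (Weed and Bach, 2019; del Barrio and Loubes, 2019). Jacobs and Phillips (2026) bound the error of oversampled estimators that use a fixed grid, where the partition is not random. We know of no earlier lower bound on the variance of the estimator of Beugnot et al.

Most of the theory of $k$-means++ concerns its approximation ratio, from Arthur and Vassilvitskii (2007) to Reddy (2026) and Kaplan and Naori (2026). Yoshida and Ito (2022) bound the change in the law of its output when a data point is deleted. Our lower bound concerns the spread of that law for a fixed dataset. We use the exponential-race description of the algorithm, as in Makarychev et al. (2020).

For fixed $k$, exact $k$-means is known to be unstable when the population optimum is not unique (Ben-David et al., 2007). Section 3 makes this mechanism quantitative as $k$ grows. Our main construction borrows its plan from broadcasting on trees (Kesten and Stigum, 1966; Evans et al., 2000). The Gaussian example relies on hubness (Newman and Rinott, 1985; Radovanović et al., 2010) and on an estimate for correlated Gaussian maxima known from de Klerk et al. (2004). Our variant is a form of bagging (Breiman, 1996).

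**Contributions.**

- **$k$-means++:** For large fixed $d$, the worst-case variance is $k^{-\Theta(1/d)}$, and one pair of measures witnesses this for all large $k$ (§2). A polynomial loss also occurs for Gaussians as $d\to\infty$ (§4).
- **Exact $k$-means:** We find the worst-case variance up to constant factors, for $d\ge2$ and large even $k$ (§3).
- **Independent cells:** Taking each cell from a separate run restores the rate $k^{-1-2/d}$ for the squared estimate when $d\geq2$, at a higher computational cost (§5).

**Notation.** $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. We write $W_p$ for the $p$-Wasserstein distance and $\hat\mu_n,\hat\nu_n$ for the empirical measures of independent $n$-samples. The map $P_S$ sends a point to its nearest neighbor in $S$, with ties broken lexicographically. Constants $c,C>0$ are absolute, and $c_d,C_d>0$ depend only on $d$. Their values may change from line to line.

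## 1 Overview

Given $\hat\mu_n$, $k$-means++ draws a first center from $\hat\mu_n$. It then repeatedly adds a point $x$ to the set $S$ of centers, with probability proportional to $\hat\mu_n(x)\,d(x,S)^2$. It stops when $|S|=k$ or the support is exhausted. With $S,S'$ obtained independently from $\hat\mu_n,\hat\nu_n$, the two estimators to be compared are

$$
\mathrm{Est}(k,n)=W_2(P_{S\#}\hat\mu_n,\,P_{S'\#}\hat\nu_n),\qquad \mathrm{Plug}(k)=W_2(\hat\mu_k,\hat\nu_k).
$$

We write $\mathrm{Est}^*(k,n)$ when $S,S'$ are exact minimizers of the $k$-means cost, chosen uniformly if there are several. Beugnot et al. take $n=k^2\log k$. In §§1–4, $n$ is any integer with $n\ge k^2\log k$.

We first record what standard arguments give.

**Proposition 1 (Baseline bounds).** *Let $\mu,\nu$ be probability measures on $\mathbb B$, with $d\ge2$ and $k\ge3$. Then*

$$
\operatorname{Var}\mathrm{Plug}\le\min\Big(\frac8{\sqrt k},\ \frac{64}{k\,W_2^2(\mu,\nu)}\Big),\qquad
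\operatorname{Var}\mathrm{Est}^*\le C_dk^{-2/d},\qquad
\operatorname{Var}\mathrm{Est}\le C_dk^{-2/d}\log k .
$$

*Proof.* Gluing couplings shows that measures on $\mathbb B$ satisfy

$$
|W_2^2(\alpha,\rho)-W_2^2(\alpha',\rho)|\le4W_1(\alpha,\alpha'). \tag{1}
$$

The Efron–Stein inequality then gives $\operatorname{Var}(\mathrm{Plug}^2)\le64/k$. For $Y\ge0$ and $a=(\mathbb EY^2)^{1/2}$, the quantity $(Y-a)^2$ is bounded by both $|Y^2-a^2|$ and $(Y^2-a^2)^2/a^2$. Since $\mathbb E\,\mathrm{Plug}^2\ge W_2^2(\mu,\nu)$ by convexity, the first claim follows.

For the other claims, bound the variance by the mean squared error and use the triangle inequality. By Fournier and Guillin (2015), $\mathbb EW_2^2(\mu,\hat\mu_n)$ is at most $C_d$ times $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-2/d}$, according as $d<4$, $d=4$ or $d>4$. Each is at most $C_dk^{-2/d}$. A grid shows that the optimal $k$-means cost is also at most $C_dk^{-2/d}$. In expectation, $k$-means++ is within a factor $8(\log k+2)$ of that cost (Arthur and Vassilvitskii, 2007). ∎

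The last two bounds assume no cancellation between cells, yet they cannot be improved by much.

**Theorem (Informal).** *In the worst case, the bound for $\mathrm{Est}^*$ is sharp for large even $k$. For large $d$, the bound for $\mathrm{Est}$ is sharp up to an absolute constant in the exponent.*

**Remark.** These results are consistent with the bias theorems of Beugnot et al. and with their low-dimensional variance experiments. They show that a theorem explaining those experiments needs assumptions on the measures or on the dimension.

## 2 Theoretical analysis

**Theorem 2 (Variance of the estimator).** *There are absolute constants $C,d_0$ with the following property. For every $d\ge d_0$, there is a probability measure $\mu$ on $\mathbb B$ such that, with $\nu=\delta_0$,*

$$
\operatorname{Var}\mathrm{Est}(k,n)\ge k^{-C/d}\qquad\text{for all }k\ge k_0(d)\text{ and all }n\ge k^2\log k .
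$$

*For the same pair, $\mathrm{Plug}(k)$ has mean squared error at most $1/k$.*

Our proof gives very large values of $C$ and $d_0$, and we have not tried to optimize them.

**Intuition on the construction.** Selecting a center makes nearby points less likely to be selected. Along a suitable chain of atoms, this inhibition carries a signal, losing a constant factor at each step. In dimension $d$, the chain can split into $e^{cd}$ noninteracting copies every four steps. After $O(\log k/d)$ steps, the signal therefore reaches $k^{1-O(1/d)}$ centers, and its strength is still $k^{-O(1/d)}$.

We run $k$-means++ in continuous time, selecting each point $x$ at rate $\hat\mu_n(x)\,d(x,S_s)^2$, where $S_s$ is the set of centers at time $s$. The successive centers have the correct law. Equivalently, starting from any fixed time, we may give each point an independent $\mathrm{Exp}(1)$ *threshold* and select it when its integrated rate reaches that threshold.

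### 2.1 Transmitting a signal

Consider sites $0,\dots,m$, with $m\ge2$, all initially unselected. Site $i$ has a positive rate $q_i(I)$ when $I$ is the set of selected sites. We assume that this rate depends only on $I\cap\{i-1,\dots,m-1\}$. Influence thus moves forward by at most one site, and site $m$ influences no other site.

Put $\alpha_i=q_i(\emptyset)$, $\beta_i=q_i(\{i-1\})$ and $\beta_0=\alpha_0$. Let $\xi_i$ be the thresholds and $T_i$ the selection times.

**Lemma 3 (Transmission).** *Suppose that $2^{m-i-1}\le\alpha_i\le2^{m-i+1}$ for all $i$, and $1.05\le\alpha_i/\beta_i\le3$ for $i\ge1$. Let $Z=e^{-\xi_0}-\frac12$. There is an absolute $\theta\in(0,1)$ such that, for all $t\ge\frac12$,*

$$
(-1)^m\,\mathbb E\big[Z\,\mathbf 1\{T_m\le t\}\big]\ge\theta^me^{-2t}.
$$

*Proof.* For $i<m$, the relations $\xi_i=\int_0^{T_i}q_i(\{l:T_l\le s\})\,ds$ define a bijection between times and thresholds. It is linear on each closed cone on which the order of the times is fixed. Hence the times are Lipschitz, piecewise linear functions of the thresholds.

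Within one cone, $T_i$ is a linear function of $\xi_i$ and of those $T_l<T_i$ with $l\ge i-1$. So $T_{m-1}$ can depend on $\xi_0$ only through a sequence of sites that starts at $0$, has increasing times, and rises by at most one at each step. The sites in such a sequence are distinct, so it must be $0,1,\dots,m-1$. For that order, $\xi_i=\alpha_iT_{i-1}+\beta_i(T_i-T_{i-1})$. Therefore, almost everywhere,

$$
\frac{\partial T_{m-1}}{\partial\xi_0}=\frac1{\alpha_0}\prod_{i=1}^{m-1}\Big(1-\frac{\alpha_i}{\beta_i}\Big)\,\mathbf 1\{T_0<\dots<T_{m-1}\}. \tag{2}
$$

Given $\xi_0,\dots,\xi_{m-1}$, the probability that $T_m>t$ is $H(T_{m-1})$, where

$$
H(x)=\exp\big(-\beta_mt-(\alpha_m-\beta_m)\min(x,t)\big).
$$

Since $\mathbb EZ=0$, integration by parts in $\xi_0$ gives

$$
\mathbb E\big[Z\,\mathbf 1\{T_m\le t\}\big]=\frac12\,\mathbb E\Big[(1-e^{-\xi_0})\,H'(T_{m-1})\,\frac{\partial T_{m-1}}{\partial\xi_0}\Big].
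$$

The integrand has sign $(-1)^m$ wherever it is nonzero. We may thus restrict to the event that $2^{i-m-1}<T_i<2^{i-m}$ for all $i<m$.

On this event, $\xi_i\le2$ and the times have density $\prod_{i<m}\beta_ie^{-\xi_i}$. The event therefore has probability at least $(e^{-2}/12)^m$. On it we also have $\xi_0\ge\frac14$ and $|H'(T_{m-1})|\ge e^{-2t}/42$, and (2) has absolute value at least $2^{-m-1}20^{-(m-1)}$. Multiplying these bounds proves the lemma. ∎

### 2.2 Building the measure

Put $b=\lfloor e^{d/100}\rfloor$. For large $d$, there is a set $U$ of $b$ unit vectors in $\mathbb R^{d-2}$ with nonnegative coordinates and pairwise inner products at most $\frac13$.

To see this, let $L=\lfloor(d-2)/12\rfloor$ and encode each word of $\{1,\dots,12\}^L$ by its normalized indicator vector in $\mathbb R^{12L}$. Inner products are then fractions of agreeing letters. By Hoeffding's inequality, at most a fraction $e^{-L/8}$ of all words agree with a given word in more than $L/3$ places. A greedy choice yields at least $e^{L/8}\ge b$ words.

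**Definition (The tree $\mathcal T_g$).** Let $g\ge2$. The root vertex is $0$. A vertex $p$ at depth $l<g$ is joined by an edge to $p+su$ for every $u\in U$, where $s=3^{-l}$. The set $\mathcal T_g\subset\mathbb R^d$ consists of the following atoms.

- If $l<g-1$, the edge carries four *switches* $p+\lambda su$, for $\lambda\in\{\frac12,\frac34,\frac78,1\}$.
- If $l=g-1$, it carries a single switch $p+\frac s2u+\frac s{20}\mathbf e_d$, called a *leaf*.
- Each edge carries the atom $p+su+\frac s7\mathbf e_{d-1}$, called the *anchor* of its switches.
- The root is a switch, and its anchor is $\frac37\mathbf e_{d-1}$.

The switches from the root to a leaf form a *chain* $x_0,\dots,x_m$, with $m=4g-3$. We call $i$ the index of $x_i$, and $x_{i-1}$ its predecessor. The tree has $b^g$ leaves and at most $3b^g$ atoms, all of norm less than $2$.

Anchors will be heavy, so they are selected early. After that, a switch is affected only by centers closer than its anchor.

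**Lemma 4 (Neighbors).** *Let $x$ be a switch, and let $r_x$ be the distance to its anchor.*

1. *If $x$ has a predecessor $x^-$, then $1.08\le r_x^2/|x-x^-|^2\le2.4$.*
2. *Every atom $z$ other than $x$, its anchor, its predecessor and the later switches of its edge satisfies $|x-z|^2\ge1.01\,r_x^2$.*

*Moreover, distinct atoms of $\mathcal T_g$ are at distance at least $c\,3^{-g}$.*

*Proof.* For the root, $r_x=\frac37$ and all other atoms are at distance at least $\frac12$. For any other switch, translate and rescale so that its edge is $[0,u]$, and set $\lambda=\frac12$ for a leaf. Then $r_x^2=(1-\lambda)^2+\frac1{49}$, and $|x-x^-|^2$ equals $\frac14,\frac1{16},\frac1{64},\frac1{64}$ for the four values of $\lambda$. For a leaf, add $\frac1{400}$ to both. This gives item 1.

For item 2, it suffices to show that $|x-z|^2\ge(1-\lambda)^2+\frac1{36}$. Let $\bar z$ be the projection of $z$ on $\mathbb R^{d-2}$. Since $\lambda\ge\frac12$,

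$$
|x-z|^2-(1-\lambda)^2\ge|\bar z|^2-\langle\bar z,u\rangle\qquad\text{whenever }\langle\bar z,u\rangle\le1. \tag{3}
$$

Below, $y$ denotes a vector with nonnegative coordinates.

- *Same edge.* Earlier switches other than $x^-$ are at distance $\frac38$ if $\lambda=\frac78$, and at least $\frac14$ if $\lambda=1$.
- *Ancestors and their anchors.* The switch at $0$ is the predecessor unless $\lambda\ge\frac34$, and then $\lambda^2\ge(1-\lambda)^2+\frac12$. Its anchor is at squared distance at least $\lambda^2+\frac9{49}$. The others have $\bar z=-y$ with $|y|\ge\frac38$, so $|x-z|^2\ge\lambda^2+\frac9{64}$.
- *Descendant edges.* Here $\bar z=u+y$ with $|y|\ge\frac16$, so $|x-z|^2\ge(1-\lambda)^2+\frac1{36}$.
- *Sibling edges.* Here $\bar z=\lambda'u'$ with $\frac12\le\lambda'\le1$. The right side of (3) is at least $\lambda'(\lambda'-\frac13)\ge\frac1{12}$.
- *Descendants of siblings.* Here $\bar z=u'+y$ with $|y|\le\frac12$. Thus $|\bar z|\ge1$ and $\langle\bar z,u\rangle\le\frac56$, and (3) applies.
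- *All other edges.* These lie on or below a sibling of an ancestor edge of some length $\ell\ge3$. Let $q$ be the endpoint of that ancestor edge. Then $|\bar z-q|\ge(\sqrt{4/3}-\frac12)\ell\ge0.65\,\ell$, whereas $|\bar x-q|\le(\ell-1)/2$. So $|x-z|\ge0.95$.

The final claim now needs checking only for two anchors, which project to distinct vertices. A vertex is at distance at least $3^{1-g}$ from its descendants. Two unrelated vertices lie within $\ell/2$ of the endpoints of two sibling edges of length $\ell$, so they are at least $0.15\,\ell$ apart. ∎

We now place the trees on the unit sphere, with the leaves slightly inside. For $(z,h)\in\mathbb R^{d-1}\times\mathbb R$ near $0$, let

$$
\Psi(z,h)=(1-h)\big(z,\sqrt{1-|z|^2}\big).
$$

Its differential at $0$ is orthogonal. Fix an absolute $\kappa\le\frac14$ such that $\Psi$ changes squared distances by a factor at most $1.001$ on the ball of radius $\kappa$. The support of $\mu$ is the image under $\Psi$ of three kinds of sets:

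- the point $0$, whose image we call $o$;
- the sets $\kappa4^{-g}(\mathbf e_1+\mathcal T_g/100)$ for $g\ge2$, whose images we call *tree $g$*;
- the ball of radius $\kappa/10$ around $-\kappa\mathbf e_1/2$ in $\{h=0\}$, whose image we call the *patch*.

The support has diameter at most $1$. The diameter of each tree is smaller than its distance to the rest of the support. Let $R$ be the union of $o$ and the trees. The distance between $R$ and the patch exceeds both of their diameters.

From now on, all distances, including $r_x$, are measured after this embedding. The ratio in item 1 of Lemma 4 lies in $[1.05,3]$, and the atoms in item 2 remain farther than $r_x$. On the support, the function $\psi(x)=1-|x|^2$ vanishes except at the leaves.

Distances in tree $g$, and the values of $\psi$ at its leaves, are at least $c\,12^{-g}$. So we can fix an absolute $K\ge16$ such that, for all $g\ge2$,

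$$
|z-z'|^2\ge K^{-g},\qquad\psi(y)\ge K^{-g},\qquad 2^m/r_x^2\le K^g,\qquad\theta^m\ge K^{-g}. \tag{4}
$$

Here $z$, $y$ and $x$ are any atom, leaf and switch of tree $g$, and $z'$ is any other point of the support.

Choose $d_0$ large enough that $b\ge K^{32}$, and put $t_g=(K^{32}b)^g$. In tree $g$, assign the masses

$$
\mu(x)=\frac{2^{m-i}}{t_g\,r_x^2}\quad\text{to a switch of index }i,\qquad\mu(a)=\frac{K^{7g}}{t_g}\quad\text{to an anchor}.
$$

Each switch has mass between $1/t_g$ and $K^g/t_g$. The whole of tree $g$ has mass between $K^{-32g}$ and $3K^{-25g}$. Give the patch mass $\frac12$, distributed as the image of the uniform measure. The remaining mass, which is at least $\frac14$, goes to $o$. This defines $\mu$, which does not depend on $k$.

### 2.3 Bounding the variance from below

*Proof of Theorem 2.* The variable $\mathrm{Plug}^2$ is a mean of $k$ independent variables in $[0,1]$, with expectation $W_2^2(\mu,\delta_0)\ge\frac14$. This gives the claim on the plug-in estimator.

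Write $w_x=\hat\mu_n(x)$, and let $t^*$ be the time at which the $k$-th center is selected. Then

$$
\mathrm{Est}^2=1-G(t^*),\qquad G(s)=\sum_xw_x\,\psi(P_{S_s}x).
$$

We show that $G(t^*)$ is correlated with a single threshold. Throughout, $d$ is fixed and $k$ is large.

**Step 1: conditioning.** Choose $2k$ subsets of the patch, each of mass at least $c_d/k$, at mutual distances at least $c_dk^{-1/(d-1)}$. Consider these subsets, the patch and $\{o\}$. For each $j$ with $t_j\le k^{1.8}$, consider also each atom of tree $j$, and the union of all trees deeper than $j$.

These are $O(k^2)$ sets, each of mass at least $c_dk^{-1.8}$. By Chernoff's bound, with probability $1-o(1)$ all their empirical masses are within a factor $2$ of their true masses. Fix such a sample.

With probability at least $c$, the first center is $o$ and the second lies in the patch. Start the clock at that moment. From then on, the processes in $R$ and in the patch are independent, and neither $o$ nor the patch contributes to $G$.

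While the patch has fewer than $k$ centers, at least $k$ of its chosen subsets are at distance at least $c_dk^{-1/(d-1)}$ from every center. Its total rate then lies between $c_dk^{-2/(d-1)}$ and $1$. Let $t$ be the time at which the patch alone has $k$ centers. Its waiting times are independent $\mathrm{Exp}(1)$ variables divided by these rates. So with probability $1-o(1)$,

$$
t\ge k/2,\qquad\text{and each of these waiting times is at most }k^{3/d}. \tag{5}
$$

Condition on the sample, the first two centers and the trajectory of the patch, and assume all the events above. Together they have probability at least $c$. Expectations in Steps 2–4 are conditional.

Define $g$ by $t_g\le t<t_{g+1}$. By (5), $g\to\infty$ with $k$, and $t_g^{3/2}\le k^{1.8}$. The empirical mass estimates therefore cover all trees $j\le3g/2$. Since $K^{32}b\le e^{d/50}$, we also have

$$
k^{3/d}\le(2t_{g+1})^{3/d}\le C_d2^g,\qquad g\le \frac{C\log k}{d}. \tag{6}
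$$

Call a quantity *negligible* if its absolute value is at most $C_d\,gK^{-35g}$.

**Step 2: the early phase.** Put $s_0=K^{-5g}t_g$. Let $\mathcal H$ be the event that, by time $s_0$,

- every anchor of tree $g$ is selected;
- every atom of every tree $j\le g/2$ is selected;
- every tree $j\le3g/2$ contains a center.

By (4), each requirement that is not yet met is met at rate at least

$$
\tfrac12K^{6g}/t_g,\qquad\tfrac12K^{-g}t_g^{-1/2},\qquad\tfrac12K^{-50g},
$$

respectively. Each of these rates, multiplied by $s_0$, is at least $K^g/2$. Hence $\mathbb P(\mathcal H^c)\le Cb^ge^{-K^g/2}$, which is negligible.

**Step 3: replacing $t^*$ by $t$.** Trees $j\le g$ have at most $6b^g$ atoms in total. The number of centers in deeper trees at time $t$ is dominated by a Poisson variable with mean $CK^{-25g}t_{g+1}\le C_d(K^7b)^g$. So, except with negligible probability, $R$ contains at most $\Delta=(2K^7b)^g$ centers at time $t$.

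In that case the patch has at least $k-\Delta$ centers at time $t^*$. By (5) and (6),

$$
t-\omega\le t^*\le t,\qquad\text{where }\omega=\Delta k^{3/d}\le C_d4^gK^{-25g}\,t_g .
$$

Note that $t-\omega\ge t_g/2\ge s_0$.

We bound the mass whose nearest center changes during $(t-\omega,t]$. On $\mathcal H$, nothing changes in trees $j\le g/2$. Trees $j>3g/2$ have total mass at most $CK^{-37g}$, which is negligible.

Now let $x$ belong to tree $j$, with $g/2<j\le3g/2$. List the atoms of that tree as $z_1,z_2,\dots$ by increasing distance from $x$, using the tie-breaking order. On $\mathcal H$, a change of nearest center requires some $z_l$ to be selected in the window, with $z_1,\dots,z_l$ all unselected at its start. An unselected atom $z$ of this tree has rate between $K^{-j}w_z$ and $w_z$. The probability of such a change is therefore at most

$$
\sum_l\omega\,w_{z_l}\exp\Big(-\frac{t_gK^{-j}}2\sum_{l'\le l}w_{z_{l'}}\Big)\le\frac{2\omega K^j}{t_g}\le C_d4^gK^{-23.5g},
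$$

where the sum was bounded by an integral. These trees have total mass at most $CK^{-12.5g}$. Hence $\mathbb E|G(t^*)-G(t)|$ is negligible.

**Step 4: the signal.** Use fresh thresholds from time $s_0$ on. Let $\xi$ be the threshold of the root of tree $g$, and put $Z=e^{-\xi}-\frac12$. Let $G_j$ be the part of $G$ contributed by sample points in tree $j$.

On $\mathcal H$, each tree $j\le3g/2$ evolves using only its own thresholds. For such $j\ne g$, the variable $G_j(t)\mathbf 1_{\mathcal H}$ is thus independent of $Z$. Since deeper trees have negligible mass, $\mathbb E[Z(G(t)-G_g(t))]$ is negligible.

Call a chain of tree $g$ *clean* if, at time $s_0$, all of its anchors and none of its switches are selected. A given chain fails to be clean with probability at most

$$
\mathbb P(\mathcal H^c)+(m+1)\frac{2K^g}{t_g}s_0\le C_d\,gK^{-4g}.
$$

By Lemma 4, the nearest center of a switch on a clean chain is always the switch itself, its anchor, its predecessor or a later switch of its edge. This has two consequences.

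First, only the leaf $y$ of the chain contributes to $G_g$, and it contributes $w_y\psi(y)$ exactly when it is selected. Second, the chain evolves as in Lemma 3, whatever happens elsewhere. In time units of $t_g$, its rates are $\alpha_i=t_gw_{x_i}r_{x_i}^2$ and $\beta_i=t_gw_{x_i}|x_i-x_{i-1}|^2$, and these satisfy the hypotheses of that lemma.

For every leaf $y$, let $T_y$ be the final time in Lemma 3 computed from the fresh thresholds of its chain, whether or not that chain is clean. Put $t'=(t-s_0)/t_g$, which lies in $[\frac12,K^{32}b]$. Every switch lies on a chain, the switches have total mass at most $6K^{-31g}$, and the anchors contribute nothing on $\mathcal H$. Hence

$$
\mathbb E\Big|G_g(t)-\sum_yw_y\,\psi(y)\,\mathbf 1\{T_y\le t'\}\Big|
$$

is negligible.

All $b^g$ chains have the same root and the same length, so their correlations with $Z$ have the same sign. By Lemma 3 and (4),

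$$
\big|\mathbb E[Z\,G(t^*)]\big|\ge b^g\cdot\frac1{2t_g}\cdot K^{-g}\cdot K^{-g}e^{-2t'}-C_d\,gK^{-35g}\ge c_dK^{-34g}.
$$

**Step 5: conclusion.** By Cauchy–Schwarz, the conditional variance of $\mathrm{Est}^2$ is at least $c_dK^{-68g}$. By (6), this is at least $c_dk^{-C/d}$. The conditioning events have probability at least $c$, so the same bound holds for $\operatorname{Var}(\mathrm{Est}^2)$. Since $0\le\mathrm{Est}\le1$, we have $\operatorname{Var}\mathrm{Est}\ge\frac14\operatorname{Var}(\mathrm{Est}^2)$. Increasing $C$ by one absorbs $c_d$ for large $k$. ∎

**Remark.** The proof fixes the sample. The variance it finds comes from the random seeding, which is why further oversampling does not remove it.

## 3 Optimal Quantization

Exact $k$-means has no seeding noise. However, a tiny amount of sampling noise can rearrange all of its cells at once.

**Theorem 5 (Exact $k$-means).** *Let $d\ge2$. For all even $k\ge k_0(d)$ and all $n\ge k^2\log k$,*

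$$
c_dk^{-2/d}\le\sup_{\mu,\nu\text{ on }\mathbb B}\operatorname{Var}\mathrm{Est}^*(k,n)\le C_dk^{-2/d}.
$$

For $d\ge5$, this is polynomially larger than the bound $8/\sqrt k$ that the plug-in estimator satisfies for every pair.

*Proof.* The upper bound is in Proposition 1. For the lower bound, let $\ell$ be the least even integer with $\ell^d\ge k$. The grid graph on $\{1,\dots,\ell\}^d$ contains an $\ell\times\ell^{d-1}$ grid, and hence a cycle of every even length from $4$ to $\ell^d$.

Take a cycle of length $k$, add the midpoints of its edges, and rescale it into $\mathbb B$. We obtain a cyclic sequence $z_1,\dots,z_{2k}$ on a lattice of spacing $h\ge c_dk^{-1/d}$. Consecutive points are at distance $h$, and all other pairs are at distance at least $\sqrt2h$. Let $\mu=\nu$ be uniform on these points.

Write the empirical masses as $(1+\zeta_i)/(2k)$, and put $\eta=(\log k)^{-1/4}$. We have $\mathbb E\sum_i\zeta_i^2\le4k^2/n$. By the Markov and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-o(1)$,

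$$
\sum_i\zeta_i^2\le\eta^2\qquad\text{and}\qquad\max_j\Big|\sum_{i\le j}\zeta_i\Big|\le\eta .
$$

Measure costs in units of $h^2/(2k)$. For a cluster $V$ of $s$ points, define its excess as

$$
X(V)=\operatorname{cost}(V)-\frac12-\frac23(s-2)-\frac14\sum_{i\in V}\zeta_i .
$$

Over any partition into $k$ clusters, the subtracted terms sum to $k/2$. An optimal partition therefore minimizes the total excess.

If $V=\{z_i,z_{i+1}\}$, its cost is $(1+\zeta_i)(1+\zeta_{i+1})/(2+\zeta_i+\zeta_{i+1})$. Thus $-\zeta_i^2-\zeta_{i+1}^2\le X(V)\le0$.

Consider any other cluster, first with $\zeta=0$. Its cost is $1/s$ times the sum of its squared pairwise distances. This is at least $1$ for a nonconsecutive pair. In general it is at least $(s-1)^2/s$, because $V$ contains at most $s-1$ consecutive pairs. These bounds give $X(V)\ge s/18$, since

$$
\frac s3-\frac76+\frac1s\ge\frac s{18}\qquad\text{for every positive integer }s\ne2 .
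$$

With weights at least $1-\eta$, the cost retains at least a fraction $1-\eta$ of those lower bounds. Hence $X(V)\ge s/18-2\eta s\ge1/20$ for large $k$.

A partition containing such a cluster has total excess at least $1/20-\eta^2>0$. So the optimum is one of the two perfect matchings of the cycle. A cyclic shift of the weights exchanges their costs, so each is chosen with probability $\frac12-o(1)$.

Let $\rho_0,\rho_1$ be the uniform measures on the midpoints of the two matchings. Their supports are at least $h/\sqrt2$ apart. The computed centroids lie within $\eta h$ of the corresponding midpoints. By the bound on partial sums, the weights can be made uniform by moving total mass at most $\eta$ between consecutive midpoints. The quantized measure is therefore within $o(h)$ of the corresponding $\rho_i$ in $W_2$.

The two samples choose their matchings independently. Thus $\mathrm{Est}^*=o(h)$ with probability $\frac12-o(1)$, and $\mathrm{Est}^*\ge h/2$ with probability $\frac12-o(1)$. The variance is at least $h^2/20$ for large $k$. ∎

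## 4 Gaussian Distributions

The preceding measures were designed for the purpose. We now turn to the family that Beugnot et al. use in their variance experiment.

**Theorem 6 (Gaussians).** *Let $\mu=\mathcal N(0,\tau I_d)$ and $\nu=\mathcal N(\mathbf 1_d,\tau I_d)$. For fixed $\tau>0$, $k\ge7$ and $n\ge k^2\log k$,*

$$
\liminf_{d\to\infty}\operatorname{Var}\mathrm{Est}(k,n)\ge\frac{c\,\tau}{1+2\tau}\cdot\frac1{\sqrt k\,(\log k)^{1/4}},
$$

*whereas $\operatorname{Var}\mathrm{Plug}(k)\le2\tau/k$ for every $d$.*

*Proof.* The plug-in estimator is a $\sqrt{2\tau/k}$-Lipschitz function of standard Gaussian variables, so its bound follows from the Poincaré inequality.

Let $\alpha,\beta$ be the quantized measures after standardizing the two Gaussians, and let $\bar\alpha,\bar\beta$ be their means. Then $\mathrm{Est}^2=A+B$, where

$$
A=d+\tau W_2^2(\alpha,\beta),\qquad B=2\sqrt\tau\,\langle\mathbf 1_d,\bar\beta-\bar\alpha\rangle .
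$$

Applying a common orthogonal map to $\alpha$ and $\beta$ preserves both their joint law and $A$. Using first the map $-I_d$ and then a uniformly random rotation, we get

$$
\operatorname{Var}\mathrm{Est}\ge\frac14\mathbb E\big(\sqrt{A+B}-\sqrt{A-B}\big)^2\ge\mathbb E\frac{B^2}{4A}=\tau\,\mathbb E\frac{|\bar\beta-\bar\alpha|^2}{A}.
$$

As $d\to\infty$, the Gram matrix of the $2n$ standardized samples, divided by $d$, tends to the identity in probability. Let $a_i,a_i'$ be the weights of $\alpha,\beta$. Then, in probability,

$$
\frac Ad\to1+2\tau,\qquad\frac{|\bar\beta-\bar\alpha|^2}d-\sum_i(a_i^2+a_i'^2)\to0 .
$$

It remains to bound $\mathbb E\sum_ia_i^2$, the probability that two random sample points share a center.

The ratios of pairwise distances in the sample tend to $1$. So, up to $o(1)$ in total variation, $k$-means++ chooses its indices uniformly and independently of the sample. We may take the centers to be $X_1,\dots,X_k$. Any other sample point $X$ is assigned to the index maximizing

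$$
\frac{2\langle X,X_i\rangle-|X_i|^2+d}{\sqrt{6d}} .
$$

By the central limit theorem, the scores of two such points converge jointly to $k$ independent pairs $(N_i,N_i')$ of standard Gaussians with correlation $\frac13$. Hence $\liminf_d\mathbb E\sum_ia_i^2\ge p_k/4$, where $p_k$ is the probability that $N$ and $N'$ attain their maxima at the same index.

Define $u$ by $\mathbb P(N_1>u)=1/k$. Then $1\le u\le\sqrt{2\log k}$ and $e^{-u^2/2}\ge u/k$. Integrating the joint density over $[u,u+1/u]^2$ gives

$$
\mathbb P(N_1>u,\ N_1'>u)\ge c\,u^{-2}e^{-3u^2/4}\ge c\,u^{-1/2}k^{-3/2}.
$$

Require one pair to exceed $u$ in both coordinates and all other scores to stay below $u$. This gives

$$
p_k\ge k\,(1-2/k)^{k-1}\,c\,u^{-1/2}k^{-3/2}\ge c\,k^{-1/2}(\log k)^{-1/4}.\qquad∎
$$

Here the cause is that centers of unusually small norm attract a large share of the mass. The relative loss persists as $\tau\to0$, so it also affects tightly concentrated Gaussians.

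## 5 Independent Cells

The fluctuations in §2 and §3 come from correlated cells, and those in §4 come from heavy cells. The following variant addresses both. Set $n=\lceil k^2\log k\rceil$ and $M=\lceil200k\log k\rceil$.

> **Algorithm 1: Summary from independent cells**
>
> For $j=1,\dots,M$, independently:
> 1. Run $k$-means++ on a fresh $n$-sample. Let $V_1,\dots,V_k$ be its Voronoi cells, padded with empty cells if necessary.
> 2. Let $a_i$ be the fraction of a second fresh $n$-sample that falls in $V_i$.
> 3. Draw one index $i$ with probability $q_i=(a_i+1/k)/2$. Call its center $c_j$, and put $u_j=\mathbf 1_{V_i}/q_i$.
>
> Draw a final sample $\hat\mu_n$. Split the mass of each point $x$ among the $c_j$ in proportion to $u_j(x)$, sending it to the origin if all $u_j(x)$ vanish. Return the resulting measure $\tilde\mu$.

Construct $\tilde\nu$ independently in the same way. With $S$ given by $k$-means++ on $\hat\mu_n$, put

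$$
e_\mu^2=\mathbb EW_2^2(\mu,\hat\mu_n)+\mathbb EW_2^2(\hat\mu_n,P_{S\#}\hat\mu_n).
$$

These are the two terms in the bias bound of Beugnot et al., taken in mean square.

**Theorem 7.** *For $k\ge3$, any $d$, and any $\mu,\nu$ on $\mathbb B$, the estimate $\widetilde W=W_2(\tilde\mu,\tilde\nu)$ satisfies*

$$
\mathbb E\big(\widetilde W-W_2(\mu,\nu)\big)^2\le C\Big(e_\mu^2+e_\nu^2+\frac1n\Big),\qquad
\operatorname{Var}(\widetilde W^2)\le C\Big(\frac{e_\mu^2+e_\nu^2}M+\frac1n\Big).
$$

*In particular, $\operatorname{Var}(\widetilde W^2)\le C/M$ in every dimension, and $\operatorname{Var}(\widetilde W^2)\le C_dk^{-1-2/d}$ for $d\ge2$.*

*Proof.* For every $x$, we have $0\le u_j(x)\le2k$ and $\mathbb Eu_j(x)=1$. Also,

$$
\mathbb E\int u_j(x)|x-c_j|^2\,d\hat\mu_n=\mathbb E\int d(x,S)^2\,d\mu\le2e_\mu^2. \tag{7}
$$

Put $\Sigma=\sum_ju_j$. By Chernoff's bound, $\Sigma\ge M/2$ at all $n$ final sample points, except with probability $O(k^{-9})$. For a cell of mass $p$, both of its empirical masses lie within $(p+1/k)/2$ of $p$, except with probability $4e^{-cn/k}$. So, outside an event of probability $O(k^{-9})$, we also have $\int u_j\,d\hat\mu_n\le6$ for all $j$. Call the event on which both properties hold *good*.

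On the good event,

$$
W_2^2(\hat\mu_n,\tilde\mu)\le\frac2M\sum_j\int u_j|x-c_j|^2\,d\hat\mu_n .
$$

With (7) and the triangle inequality, this proves the first claim.

For the second, we use Efron–Stein in the form $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$, where $F_i$ is any function that does not depend on the $i$-th input. By (1), replacing one final sample point changes $F=\widetilde W^2$ by at most $8/n$. These inputs contribute $O(1/n)$.

Now delete the pair $(u_j,c_j)$, obtaining a measure $\tilde\mu^{(j)}$. On the good event, $\Sigma-u_j\ge M/4$ at the sample points. The deletion moves a fraction $u_j/\Sigma$ of each point's mass from $c_j$ to the other centers, in proportions $u_l/(\Sigma-u_j)$. Using $|c_j-c_l|\le|x-c_j|+|x-c_l|$ and Cauchy–Schwarz,

$$
W_1^2(\tilde\mu,\tilde\mu^{(j)})\le\frac{24}{M^2}\int u_j\Big(2|x-c_j|^2+\frac8M\sum_{l\ne j}u_l|x-c_l|^2\Big)d\hat\mu_n .
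$$

By independence and (7), the right side has expectation at most $Ce_\mu^2/M^2$. Apply (1) and sum over $j$, then do the same for $\nu$. The bad events add $O(Mk^{-9})=O(1/n)$. The final bounds follow from $e_\mu^2\le8$ and from $e_\mu^2\le C_dk^{-2/d}\log k$, shown in the proof of Proposition 1. ∎

**Remark.** Algorithm 1 passes only $O(k\log k)$ points to the OT solver, but it runs $k$-means++ $M$ times. It shows what summaries of this size can achieve. It does not fit within the $O(k^3\log k)$ time budget of Beugnot et al.

## 6 Conclusion

Quantization does not reduce the variance of OT estimates in general. For $k$-means++ in large dimension, and for exact $k$-means in every dimension $d\ge2$, the worst-case variance has an exponent of order $1/d$. Drawing the cells independently removes this effect at a computational price. It remains open to find the best constant in Theorem 2, and the smallest dimension in which $k$-means++ can have polynomially larger variance than the plug-in estimator.
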